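\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\edim}{\mathrm{edim}}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}

\title{Robust learnability with computable learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We address the problem, left open by \citet{GLU24}, of characterizing adversarially robust PAC learnability with computable, possibly improper, learners. First, we show that for every decidable perturbation type an effective one-inclusion dimension characterizes learnability in the realizable case, and determines the sample complexity up to logarithmic factors. The same dimension characterizes agnostic learnability to within twice the optimal risk. If it is also decidable whether two perturbation sets meet, the factor two disappears, and every computably PAC learnable class is robustly so. Second, we show that these last two statements fail without the extra assumption. The factor two is optimal for a class of two hypotheses, and thresholds on the rationals can be unlearnable against an adversary with at most one alternative to each instance.
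\end{abstract}

\maketitle

\section{Introduction}
Which hypothesis classes can an algorithm learn, if its predictions must survive an adversary who perturbs the test instance? For learners that are arbitrary functions, the answer is known. \citet{MHS19} showed that finite VC dimension suffices, whatever the perturbations, and \citet{MHS22} gave a necessary and sufficient condition in terms of a one-inclusion graph. For computable learners that face no adversary, the answer is known too. Working in the computable PAC (CPAC) framework of \citet{AABLU20}, \citet{Ste22} showed that a learner yields an algorithm that names, for any $n$ instances, a labeling that the class omits. \citet{DKRS23} showed that such a \emph{witness} is also sufficient for learning.

\citet{GLU24} imposed the two requirements together, and found that the two answers do not combine: a class can be CPAC learnable and robustly PAC learnable without being robustly CPAC learnable. They introduced a computable robust shattering dimension, and proved that its finiteness is necessary but not sufficient. This left open what does characterize robust CPAC learnability. One obstacle is that the robust loss cannot in general be evaluated. An algorithm can search for a perturbation that fools a predictor, but it cannot confirm that there is none. This blocks boosting and validation, the usual means of turning a dimension bound into a learner.

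The first main part of the paper (Section \ref{sec:char}) gives a characterization for all decidable perturbation types. We define an effective version $d$ of the dimension of \citet{MHS22}, and prove that it is finite exactly if the class is robustly CPAC learnable in the realizable case. The optimal sample complexity of computable learners is then $d/\epsilon$ up to logarithmic factors. The same condition is equivalent to agnostic learnability to within twice the optimal risk (Theorem \ref{thm:main}). The main step is a way to compete with the best of finitely many predictors without ever evaluating their robust losses. If it is moreover decidable whether two perturbation sets meet, then the condition characterizes agnostic learnability without the factor two, and it is equivalent to the existence of a witness in the style of Sterkenburg (Theorem \ref{thm:overlap}). For such perturbation types, every CPAC learnable class is robustly CPAC learnable (Proposition \ref{prop:vc}).

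The second main part (Section \ref{sec:limits}) shows that the differences between the two theorems are real. For a class of just two hypotheses, the factor two cannot be lowered (Theorem \ref{thm:two}). Further, thresholds on the rationals have a witness for every decidable perturbation type, yet for one such type they are not learnable at all, even in the realizable case (Theorem \ref{thm:split}). More generally, take a class with computable empirical risk minimization (ERM) and add one irrelevant feature. The result is robustly CPAC learnable in the realizable case for all decidable perturbation types precisely if its \emph{Littlestone} dimension is finite (Theorem \ref{thm:lit}).

Both parts develop the method of \citet{Ste22}. One runs a supposed learner on all samples from a finite set, reads off a combinatorial object, and, for a negative result, arranges that the very labeling on which the learner fails comes true. We do not treat proper learners or undecidable perturbation types. For decidable types whose overlaps are undecidable, agnostic learning without the factor two is a strictly stronger notion that we do not characterize.

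\subsection*{Related work}
The closest work is that of \citet{GLU24}. Besides the results above, they give sufficient conditions in terms of computable robust ERM, and show that a robustly CPAC learnable class need not have a computable robust loss. Our Section \ref{sec:limits} sharpens their separation of robust CPAC learnability from its two components. \citet{GLU25} characterize multiclass CPAC learning with finitely many labels by witnesses. \citet{DKS25} show that witnesses for the Littlestone dimension suffice for computable online learning when the instances have a known bound, and not otherwise. Our two theorems divide in a similar way, and like them we defeat a learner with instances chosen after it has halted.

\citet{MHS21} study robust learning with a \emph{perfect attack oracle}, which either fools a given predictor or certifies that this is impossible. They feed the attacks to an online learner, obtaining a stable compression scheme in the realizable case and a factor two from weighted majority in the agnostic case. They also prove query lower bounds for thresholds. Lemmas \ref{lem:freeze} and \ref{lem:select} adapt their idea to a setting where no certificate is ever available. Lemma \ref{lem:list} uses the standard route from weak learning to compression \citep{MY16,DMY16}, and the scheme of first listing and then selecting is as in \citet{HKLM22}.

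\section{Preliminaries}\label{sec:prel}

\subsection{Robust PAC learning}
Instances are natural numbers, and other countable domains are identified with $\N$ by a computable coding. A \emph{predictor} is a function $f:\N\to\{0,1\}$, and a class $\cH$ is a nonempty set of predictors. An \emph{example} is a pair $(x,y)\in\N\times\{0,1\}$, a \emph{sample} is a finite sequence of examples, and a \emph{learner} maps samples to predictors. Its outputs need not lie in $\cH$. We write $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$ are absolute.

A \emph{perturbation type} $\cU$ assigns to each $x$ a set $\cU(x)\subseteq\N$ containing $x$. We say that $f$ \emph{loses} the example $(x,y)$ if $f(z)\neq y$ for some $z\in\cU(x)$. For a distribution $\cD$ over examples, put
\[
R_\cD(f):=\Prob_{(x,y)\sim\cD}[f\textrm{ loses }(x,y)],\qquad \opt_\cD:=\inf_{h\in\cH}R_\cD(h).
\]
We call $R_\cD(f)$ the (robust) \emph{risk} of $f$. A sample is \emph{realizable} if some $h\in\cH$ loses none of its entries. A distribution is realizable if some $h\in\cH$ has risk $0$.

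\begin{definition}[Robust PAC learning]
Let $\alpha\geq1$. A learner $A$ is \emph{$\alpha$-agnostic} for $\cH$ and $\cU$ if for all $\epsilon,\delta\in(0,1)$ there is an $m_0$ such that, for all $m\geq m_0$ and all $\cD$,
\[
\Prob_{S\sim\cD^m}\left[R_\cD(A(S))\leq\alpha\cdot\opt_\cD+\epsilon\right]\geq1-\delta.
\]
It is \emph{agnostic} if it is $1$-agnostic. It learns \emph{in the realizable case} if the same holds with $\cD$ restricted to realizable distributions.
\end{definition}

\begin{theorem}[\citealp{MHS19}]\label{thm:mhs}
For every class of finite VC dimension and every perturbation type, there is a learner, not necessarily computable, that learns in the realizable case.
\end{theorem}

We will use the following form of the Chernoff bound. It follows from Markov's inequality for $e^{\pm\eta Z}$, since $e^\eta-1\leq\eta(1+\eta)$ and $1-e^{-\eta}\geq\eta/(1+\eta)$.

\begin{fact}\label{fact:chernoff}
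Let $Z$ be binomial with mean $\mu$, and let $\eta\in(0,1/2]$. Each of the following holds with probability at least $1-\delta$:
\[
Z\leq(1+\eta)\mu+\frac{\ln(1/\delta)}{\eta},\qquad \mu\leq(1+\eta)\left(Z+\frac{\ln(1/\delta)}{\eta}\right).
\]
\end{fact}

\subsection{Computable learners}
A learner $A$ is \emph{computable} if $(S,z)\mapsto A(S)(z)$ is a total computable function. We fix an enumeration $\{\phi_e\}_{e\in\N}$ of the partial computable $\{0,1\}$-valued functions of a sample and an instance, and a computable pairing $\langle\cdot,\cdot\rangle$.

\begin{definition}[Robust CPAC learnability, \citealp{GLU24}]
A class $\cH$ is \emph{robustly CPAC learnable} for $\cU$ (in the realizable case, agnostically, or $\alpha$-agnostically) if it has a computable learner of the corresponding kind.
\end{definition}

By plain \emph{CPAC learnability} we mean the agnostic notion for the trivial perturbation type $\cU(x)=\{x\}$. This is the improper CPAC learnability of \citet{AABLU20}.

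\begin{lemma}[\citealp{Ste22}, Lemma 1]\label{lem:ste}
If $\cH$ is CPAC learnable, then there are an $n$ and an algorithm that, given $n$ distinct instances, returns a labeling of them with which no member of $\cH$ agrees.
\end{lemma}

\subsection{Computability of perturbation types}
We call $\cU$ \emph{decidable} if the relation $z\in\cU(x)$ is decidable. Two instances $x,x'$ \emph{overlap} if $\cU(x)\cap\cU(x')\neq\emptyset$. If this relation is decidable, we say that $\cU$ has \emph{decidable overlaps}.

\begin{example}
Suppose that each $\cU(x)$ is finite and that a complete list of it can be computed from $x$, as for balls in the edit distance. Then $\cU$ is decidable and has decidable overlaps. The same holds for closed Euclidean or $\ell_\infty$ balls of a fixed rational radius in $\mathbb{Q}^k$, since two such balls meet exactly if they contain the midpoint of their centers.
\end{example}

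For a decidable $\cU$ in general, overlap is only computably enumerable (c.e.), and so is the set of examples that a computable predictor loses.

\section{Characterizations of robust CPAC learnability}\label{sec:char}

\subsection{Orientations and witnesses}
For $d\geq1$, a \emph{$d$-rule} is any function $W$ from samples of size $3d-1$ to predictors. For a sample $V=(v_1,\dots,v_{3d})$, let $V^{-i}$ be $V$ with its $i$-th entry deleted, and let
\[
\err(W,V):=|\{i\in[3d]:W(V^{-i})\textrm{ loses }v_i\}|.
\]
A rule plays the part of an orientation of the global one-inclusion graph of \citet{MHS22}, and $\err$ that of their adversarial out-degree. There are two ways to make a bound on their dimension effective. We can ask an algorithm to carry out a good rule, or we can ask it to refute every finite piece of evidence that there is none.

\begin{definition}[Effective one-inclusion dimension]
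A \emph{$d$-orientation} for $\cH$ and $\cU$ is a $d$-rule $W$ with $\err(W,V)\leq d$ for every realizable $V$ of size $3d$. We write $\edim_\cU(\cH)$ for the least $d$ such that there is a $d$-orientation with $(S,z)\mapsto W(S)(z)$ total computable. If there is no such $d$, then $\edim_\cU(\cH)=\infty$.
\end{definition}

\begin{definition}[Witness]
A \emph{$d$-obstruction} is a finite set $F$ of samples of size $3d$ such that every $d$-rule $W$, computable or not, has $\err(W,V)\geq d$ for some $V\in F$. A \emph{witness} for $\cH$ and $\cU$ is an algorithm that, for some fixed $d$, returns on every $d$-obstruction a member of it that is not realizable. It need not halt on other inputs.
\end{definition}

\begin{example}
The $2^{3d}$ labelings of $3d$ distinct instances form a $d$-obstruction, because every rule makes at least $3d/2$ errors on them on average. For the trivial perturbation type, a witness thus supplies the omitted labelings of Lemma \ref{lem:ste}.
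\end{example}

We first extract a good rule from a learner. As in \citet[Theorem 2]{Ste22}, we run the learner on all resamples of a given sample. Since we cannot pick out the best output, we let the outputs vote.

\begin{lemma}\label{lem:nec}
Let $\epsilon\in(0,1/40]$ be rational. Suppose that, for every realizable distribution, learner $A$ attains risk at most $\epsilon$ from $m$ examples with probability at least $39/40$. Let $d=\max\{2,\lceil40\epsilon m\rceil\}$. Then there is a $d$-rule $W$ with $\err(W,V)<d$ for all realizable $V$ of size $3d$. If $A$ is computable, so is $W$.
\end{lemma}
\begin{proof}
Put $\gamma=40\epsilon$ and $n=3d$. To \emph{resample} a sample, give its first entry weight $1-\gamma+\gamma/n$ and each other entry weight $\gamma/n$, and draw $m$ entries independently with probabilities proportional to the weights. For $S$ of size $n-1$, let $W(S)(z)$ be the more probable value of $A(S')(z)$, where $S'$ is a resample of $S$. Ties go to $0$. This is a finite vote with rational weights, so $W$ is computable if $A$ is.

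Let $V$ be realizable of size $n$, and let $V'$ be a resample of $V$. The weights on $V$ sum to $1$ and define a realizable distribution. So with probability at least $39/40$, the predictor $A(V')$ loses at most $\epsilon n/\gamma=n/40$ entries of $V$. The expected number of entries that it loses is therefore at most $n/20$.

Now let $i\geq2$. With probability $(1-\gamma/n)^m\geq1-\gamma m/n\geq2/3$, the $i$-th entry is never drawn. Conditional on this event, $V'$ is distributed as a resample of $V^{-i}$. If $W(V^{-i})$ loses $v_i$, then at least half of the vote is wrong at some perturbation of $v_i$, so $A(V')$ loses $v_i$ with probability at least $\frac23\cdot\frac12=\frac13$. Hence
\[
\err(W,V)\leq1+3n/20=1+9d/20<d.\qedhere
\]
\end{proof}

\subsection{Decidable perturbation types}
For the converse we proceed in two steps. The first turns an orientation into a short list of predictors, one of which is good.

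\begin{lemma}\label{lem:list}
Let $\edim_\cU(\cH)=d<\infty$. From a sample $S$ of size $m\geq2$ we can compute a list $\cL(S)$ of $K$ programs for predictors, with $\ln K=O(d\ln^2m)$, such that the following holds. For all $\cD$, all $\eta\in(0,1/2]$ and all $\delta$, with probability at least $1-\delta$ over $S\sim\cD^m$,
\[
\min_{f\in\cL(S)}R_\cD(f)\leq(1+\eta)^2\opt_\cD+O\left(\frac{d\ln^2m+\ln(1/\delta)}{\eta m}\right).
\]
\end{lemma}
\begin{proof}
Let $W$ be a computable $d$-orientation. Put $t=18\lceil\log_2m\rceil$, $k=(3d-1)t$ and $K=m^k$. Each $I\in[m]^k$ picks out $t$ samples $S_1,\dots,S_t$ of size $3d-1$ from $S$. Let $f_I$ be the pointwise majority of $W(S_1),\dots,W(S_t)$, with ties going to $0$. The list consists of all the $f_I$. Write $Z(f)$ for the number of entries of $S$ that $f$ loses.

We claim that for every $h\in\cH$ there is an $I$ with $Z(f_I)\leq Z(h)$. Let $G$ be the set of examples in $S$ that $h$ does not lose; we may assume that $G\neq\emptyset$. Every sample with entries from $G$ is realizable. So for any distribution $Q$ on $G$, exchangeability gives
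\[
\mathbb{E}_{T\sim Q^{3d-1}}\,R_Q(W(T))=\mathbb{E}_{V\sim Q^{3d}}\,\frac{\err(W,V)}{3d}\leq\frac13.
\]
By the minimax theorem, there is a distribution over $T\in G^{3d-1}$ under which $W(T)$ loses each example in $G$ with probability at most $1/3$. Draw $S_1,\dots,S_t$ independently from it. By Hoeffding's inequality, a given example in $G$ is lost by at least half of the $W(S_j)$ with probability at most $e^{-t/18}<1/m$. So for some draw this happens to no example in $G$. The majority then loses no example in $G$, which proves the claim.

Fix $h\in\cH$ with $R_\cD(h)\leq\opt_\cD+1/m$. By Fact \ref{fact:chernoff}, with probability at least $1-\delta/2$,
\[
Z(h)\leq(1+\eta)mR_\cD(h)+\ln(2/\delta)/\eta.
\]
Next fix $I$ and condition on the entries it indexes. The number of other entries that $f_I$ loses is binomial, with mean at least $mR_\cD(f_I)-k$. By Fact \ref{fact:chernoff} and a union bound, with probability at least $1-\delta/2$ all $I$ satisfy
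\[
mR_\cD(f_I)\leq k+(1+\eta)\bigl(Z(f_I)+\ln(2K/\delta)/\eta\bigr).
\]
The two bounds and the claim give the lemma.
\end{proof}

The second step would ordinarily select from the list by validation, which we cannot do. Instead, we move the search for harmful perturbations into the output predictor itself. To label $z$, it inspects all perturbations up to $z$ and corrects itself where needed. A later correction never changes an earlier label.

In detail, let $M$ be an \emph{online predictor}, that is, a function taking a sample $C$ and an instance $z$ to a label $M(C,z)$. Given $S=((x_1,y_1),\dots,(x_m,y_m))$, we define a predictor $g_S$. Start with an empty sequence $C$ of \emph{corrections}, and with every index in $[m]$ unused. For $z=0,1,2,\dots$ in turn, do the following.
\begin{enumerate}
\item Compute $b=M(C,z)$.
\item If there is an unused $i$ with $z\in\cU(x_i)$ and $y_i\neq b$, take the least such $i$, mark it as used, append $(z,y_i)$ to $C$, and return to step (1) with the same $z$.
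\item Otherwise set $g_S(z)=b$ and go on to $z+1$.
\end{enumerate}
Let $\kappa(S)$ be the set of indices that are ever used. For $T\subseteq[m]$, let $S_T$ be the subsequence of $S$ with indices in $T$.

\begin{lemma}\label{lem:freeze}
If $\cU$ is decidable and $M$ is total computable, then $S\mapsto g_S$ is a computable learner. Moreover:
\begin{enumerate}[(a)]
\item $g_S$ loses no entry of $S$ whose index is outside $\kappa(S)$;
\item if $\kappa(S)\subseteq T\subseteq[m]$, then $g_{S_T}=g_S$;
\item there are $|\kappa(S)|$ corrections, and $M$ mispredicts each of them given the earlier ones;
\item a predictor that loses $\ell$ entries of $S$ disagrees with at most $\ell$ corrections.
\end{enumerate}
\end{lemma}
\begin{proof}
Every step is computable and there are at most $m$ corrections, so the procedure reaches step (3) for every $z$. An index $i\notin\kappa(S)$ is unused at that moment, so $g_S(z)=y_i$ whenever $z\in\cU(x_i)$. This is (a).

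For (b), we show by induction that the runs on $S$ and on $S_T$ make the same moves. If no index qualifies in step (2) of the first run, none does in the second. If some index does, the least one lies in $\kappa(S)\subseteq T$, and so it is also the least in the second run.

Item (c) holds by construction. For (d), a predictor that disagrees with the correction made for index $i$ loses $(x_i,y_i)$, and each index is used at most once.
\end{proof}

Items (a) and (b) say that $\kappa$ is a stable compression scheme in the sense of \citet{BHMZ20}. The learner need not be able to compute $\kappa(S)$, which occurs only in the analysis. Below we vary their argument so as to get a leading constant close to $1$; for sharp bounds of this kind see also \citet{CG23}.

\begin{lemma}\label{lem:select}
Let $\cU$ be decidable. Given programs for predictors $f_1,\dots,f_K$ and a rational $\eta\in(0,1/2]$, we can compute a program for a learner $S\mapsto g_S$ such that for all $\cD$, $m\geq1$ and $\delta$, with probability at least $1-\delta$ over $S\sim\cD^m$,
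\[
R_\cD(g_S)\leq2(1+\eta)^3\min_{j\in[K]}R_\cD(f_j)+\frac{6\ln(2K/\delta)}{\eta m}.
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:freeze} with the weighted majority predictor of \citet{LW94} as $M$. It gives $f_j$ the weight $(1-\eta)^{c_j}$, where $c_j$ counts the entries of $C$ with which $f_j$ disagrees, and it predicts the label with the larger total weight, or $0$ on a tie.

By (c), every correction multiplies the total weight by at most $1-\eta/2$. If some $f_j$ loses at most $\ell$ entries of $S$, then (d) gives $(1-\eta)^\ell\leq K(1-\eta/2)^{|\kappa(S)|}$. Since $-\ln(1-\eta)\leq\eta(1+\eta)$, it follows that
\[
|\kappa(S)|\leq k:=2(1+\eta)\ell+2\ln(K)/\eta.
\]
Let $r=\min_jR_\cD(f_j)$ and take $\ell=(1+\eta)mr+\ln(2/\delta)/\eta$. By Fact \ref{fact:chernoff}, we then have $|\kappa(S)|\leq k$ with probability at least $1-\delta/2$.

Define $\rho$ by $\rho m=(1+\eta)k+\ln(2/\delta)/\eta$. Substituting for $k$ and $\ell$ and using $\eta\leq1/2$ shows that $\rho$ is at most the bound in the statement. We may assume that $\rho<1$. It remains to show that the event $E$ that $|\kappa(S)|\leq k$ and $R_\cD(g_S)>\rho$ has probability at most $\delta/2$.

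Independently of $S$, form $T\subseteq[m]$ by omitting each index independently with probability $\eta$. Then
\[
\Prob[E\textrm{ and }\kappa(S)\subseteq T]\geq(1-\eta)^k\,\Prob[E].
\]
On the event on the left, (a) and (b) imply that $g_{S_T}$ has risk above $\rho$ and yet loses none of the omitted entries. Conditional on $T$ and $S_T$, this has probability at most $(1-\rho)^{m-|T|}$. The expectation of the latter is $(1-\eta\rho)^m$. Therefore
\[
\Prob[E]\leq(1-\eta)^{-k}(1-\eta\rho)^m\leq\exp\bigl(\eta(1+\eta)k-\eta\rho m\bigr)=\delta/2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
For every class $\cH$ and every decidable perturbation type $\cU$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\cH$ is robustly CPAC learnable in the realizable case.
\item $d:=\edim_\cU(\cH)$ is finite.
\item $\cH$ is $2$-agnostically robustly CPAC learnable.
\end{enumerate}
If they hold, some computable learner needs only
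\[
O\left(\frac{d\ln^2(2d/\epsilon)+\ln(1/\delta)}{\epsilon}\right)
\]
examples in the realizable case. If also $d\geq3$, then for rational $\epsilon\leq1/40$ and $\delta\leq1/40$ every computable learner needs more than $(d-1)/(40\epsilon)$.
\end{theorem}
\begin{proof}
That (iii) implies (i) is immediate. Lemma \ref{lem:nec} shows that (i) implies (ii). It also gives the lower bound, since a learner that succeeds with $m\leq(d-1)/(40\epsilon)$ examples would yield $\edim_\cU(\cH)\leq d-1$.

Assume (ii). On samples of size below $4$, output the constant $0$. From a sample of size $2m$ or $2m+1$ with $m\geq2$, take two disjoint parts $S'$ and $S''$ of size $m$. Compute $\cL(S')$ by Lemma \ref{lem:list}, and run the learner of Lemma \ref{lem:select} for this list on $S''$. As $S''$ is independent of the list, with probability at least $1-\delta$ the output has risk at most
\[
2(1+\eta)^5\opt_\cD+O\left(\frac{d\ln^2m+\ln(1/\delta)}{\eta m}\right).
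\]
Taking $\eta=1/2$ gives the stated bound in the realizable case. Taking $1/\eta=\max\{2,\lceil\sqrt{m/d}\,\rceil\}$ gives, for $m\geq4d$, risk at most
\[
2\,\opt_\cD+O\left(\sqrt{d/m}\,\bigl(\ln^2m+\ln(1/\delta)\bigr)\right).
\]
This proves (iii).
\end{proof}

In the realizable case, learners are sometimes allowed to diverge on samples that are not realizable. The equivalence of (i) and (ii) and the two bounds persist if orientations are given the same freedom. Indeed, Lemmas \ref{lem:nec} and \ref{lem:list} only ever run $A$ or $W$ on samples whose entries come from the input.

\subsection{Decidable overlaps}
When overlaps are decidable, the robust loss may still be incomputable, but it has a computable substitute. For a finite set $P$ of instances, let $u_P$ be the indicator function of $\bigcup_{x\in P}\cU(x)$. Say that $P$ \emph{secures} $(x,1)$ if $x\in P$, and that it secures $(x,0)$ if $x$ overlaps no member of $P$. Clearly $u_P$ loses no example that $P$ secures. If $\cU$ is decidable and has decidable overlaps, then $u_P$ is computable and securing is decidable, both uniformly in $P$.

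\begin{lemma}\label{lem:secure}
Let $\cU$ be decidable with decidable overlaps. For every predictor $f$ and every $N$ there is a set $P_N(f)\subseteq\{0,\dots,N\}$ that secures every example $(x,y)$ with $x\leq N$ that $f$ does not lose. It can be computed from $N$ and a program for $f$.
\end{lemma}
\begin{proof}
For overlapping $x,x'\leq N$, find the least $z_{x,x'}\in\cU(x)\cap\cU(x')$ by search. Let $P_N(f)$ consist of the $x\leq N$ such that $f(z_{x,x'})=1$ for all $x'\leq N$ that overlap $x$. If $f$ is $1$ throughout $\cU(x)$, then $x\in P_N(f)$. If $f$ is $0$ throughout $\cU(x)$, then every $x'\leq N$ that overlaps $x$ has $f(z_{x',x})=0$, and so lies outside $P_N(f)$.
\end{proof}

The next proof cuts the domain off at the largest instance in the sample, a device similar to one of \citet{DKRS23}.

\begin{theorem}\label{thm:overlap}
For every class $\cH$ and every decidable $\cU$ with decidable overlaps, the following are equivalent.
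\begin{enumerate}[(i)]
\item $\cH$ is robustly CPAC learnable in the realizable case.
\item There is a witness for $\cH$ and $\cU$.
\item $\edim_\cU(\cH)$ is finite.
\item $\cH$ is agnostically robustly CPAC learnable.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i), and take $d$ and a computable $W$ from Lemma \ref{lem:nec}. Every $d$-obstruction has a member $V$ with $\err(W,V)\geq d$. This property of $V$ is c.e., so we can find such a member. It is not realizable, and so (ii) holds.

Assume (ii), with a witness for $d$-obstructions. Fix $N$, and let $F$ be a set of samples of size $3d$ with all instances at most $N$. By Lemma \ref{lem:secure} and the remarks before it, $F$ fails to be a $d$-obstruction if and only if the following holds. There is a table assigning a set $P(S)\subseteq\{0,\dots,N\}$ to each sample $S$ of size $3d-1$ with instances at most $N$, such that for each $V\in F$ there are fewer than $d$ indices $i$ for which $P(V^{-i})$ does not secure $v_i$. We can decide this by trying all tables.

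Start with the set $F$ of all samples of size $3d$ with instances at most $N$. As long as $F$ is a $d$-obstruction, delete the member that the witness returns. This ends with a set that is no $d$-obstruction and still contains all its realizable members. Take the first table for it, and put $W_N(S)=u_{P(S)}$.

Now define $W(S)=W_{N(S)}(S)$, where $N(S)$ is the largest instance in $S$. This $d$-rule is computable. If $V$ is realizable, then $N(V^{-i})=N(V)$ for all but at most one $i$. So $\err(W,V)\leq(d-1)+1$, which proves (iii).

Assume (iii). Take $S'$ and $S''$ of size $m$ as before, and let $N=N(S')$. Among the at most $K$ sets $P_N(f)$ with $f\in\cL(S')$, choose a set $P$ that secures the most entries of $S''$, and output $u_P$. By Hoeffding's inequality and Lemma \ref{lem:secure}, with probability at least $1-\delta$,
\[
R_\cD(u_P)\leq\min_{f\in\cL(S')}R_\cD(f)+\cD(x>N)+\sqrt{2\ln(2K/\delta)/m}.
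\]
To bound the middle term, let $N_0$ be least with $\cD(x>N_0)\leq\epsilon$. Then $\cD(x\geq N_0)>\epsilon$, so $N<N_0$ has probability at most $(1-\epsilon)^m$. Together with Lemma \ref{lem:list}, applied with $\eta=m^{-1/2}$ for $m\geq4$, this proves (iv). That (iv) implies (i) is immediate.
\end{proof}

As a consequence we obtain an effective version of Theorem \ref{thm:mhs}. It assumes nothing about the computability of the robust loss or of robust ERM.

\begin{proposition}\label{prop:vc}
Let $\cH$ be CPAC learnable and $\cU$ decidable. Then there is a witness for $\cH$ and $\cU$. In particular, if $\cU$ has decidable overlaps, then $\cH$ is agnostically robustly CPAC learnable.
\end{proposition}
\begin{proof}
Call the labelings returned by the algorithm of Lemma \ref{lem:ste} \emph{forbidden}. Let $\cH'\supseteq\cH$ consist of all predictors that agree with no forbidden labeling. It has finite VC dimension. By Theorem \ref{thm:mhs} and Lemma \ref{lem:nec}, there are a $d$ and a $d$-rule $W$ with $\err(W,V)<d$ for all $V$ that are realizable for $\cH'$. So every $d$-obstruction has a member that is not realizable for $\cH'$.

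By compactness of $\{0,1\}^\N$, a sample $((x_i,y_i))_i$ is not realizable for $\cH'$ if and only if there is an $N$ with the following property: every labeling of $\{0,\dots,N\}$ that, for each $i$, gives label $y_i$ to all $z\leq N$ in $\cU(x_i)$ extends a forbidden labeling. This condition is c.e. The witness searches the given obstruction for a member that satisfies it. The last statement follows from Theorem \ref{thm:overlap}.
\end{proof}

\section{The cost of undecidable overlaps}\label{sec:limits}

A decidable perturbation type can react to a learner. It waits until the learner has committed itself, and then adds a perturbation that is larger than the time spent waiting. Membership stays decidable, because a candidate perturbation bounds the length of the simulation needed. This device takes the place of the Recursion Theorem in \citet[Theorem 3]{Ste22}.

\subsection{The factor two}

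\begin{theorem}\label{thm:two}
There are a class $\cH$ of two computable predictors and a decidable $\cU$ with $|\cU(x)|\leq3$ for all $x$, such that $\cH$ is $\alpha$-agnostically robustly CPAC learnable if and only if $\alpha\geq2$.
\end{theorem}
\begin{proof}
Computably name the instances $*$, $p_{j,y}$, $q_{j,y}$ and $r_{j,s,y}$, where $j,s\in\N$ and $y\in\{0,1\}$. Let $h_0$ and $h_1$ both give label $y$ to $p_{j,y}$, $q_{j,y}$ and $r_{j,s,y}$, and let $h_0(*)=0$ and $h_1(*)=1$. Put $\cH=\{h_0,h_1\}$. Let $\cD_j$ be uniform on the four examples $(p_{j,y},y)$ and $(q_{j,y},y)$ with $y\in\{0,1\}$.

For $j=\langle e,m\rangle$, procedure $j$ computes $\phi_e(S,*)$ for each of the $4^m$ samples $S$ of size $m$ from the support of $\cD_j$. If all these computations halt, it outputs a most frequent value. Each $\cU(x)$ contains $x$, and the only other perturbations are these.
\begin{itemize}
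\item The instance $*$ belongs to every $\cU(p_{j,y})$.
\item If procedure $j$ halts after exactly $s$ steps with output $y$, then $r_{j,s,1-y}$ belongs to $\cU(p_{j,y})$ and to $\cU(q_{j,1-y})$.
\end{itemize}
This $\cU$ is decidable. So Lemma \ref{lem:select}, with $1/\eta=\max\{2,\lceil\sqrt m\,\rceil\}$, gives a computable $2$-agnostic learner.

Now let $\phi_e$ be any computable learner and $m$ any sample size. Then procedure $j=\langle e,m\rangle$ halts, say with output $y$. Of the four examples, $h_{1-y}$ loses only $(p_{j,y},y)$, so $\opt_{\cD_j}\leq1/4$. With probability at least $1/2$ over $S\sim\cD_j^m$, the learner gives $*$ the label $y$, and thus loses $(p_{j,1-y},1-y)$. It also loses one of $(p_{j,y},y)$ and $(q_{j,1-y},1-y)$, because these have opposite labels and a common perturbation. So with probability at least $1/2$ its risk is at least $1/2$. For $\alpha<2$, this violates the $\alpha$-agnostic requirement with $\epsilon<(2-\alpha)/4$ and $\delta<1/2$, at every sample size.
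\end{proof}

Thus realizable and agnostic robust CPAC learnability differ, and no single condition characterizes both for all decidable perturbation types.

\begin{question}\label{q:agn}
What must be added to finiteness of $\edim_\cU(\cH)$ to characterize agnostic robust CPAC learnability, when $\cU$ is decidable but its overlaps are not?
\end{question}

\subsection{Thresholds and the Littlestone dimension}
We next show that witnesses do not suffice in general. The classes that we use admit an adversary in the online game who can always play an instance with an arbitrarily large code.

\begin{definition}
A class $\cH$ \emph{splits freely} if there is a total computable function $\sigma$ with the following property. For every length $k$, all bounds $s_1,\dots,s_k\in\N$ and all labels $y_1,\dots,y_k$, the instances
\[
z_i=\sigma\bigl(k,((z_1,y_1),\dots,(z_{i-1},y_{i-1})),s_i\bigr)\qquad(i\in[k])
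\]
satisfy $z_i>s_i$, and some $h\in\cH$ has $h(z_i)=y_i$ for all $i\in[k]$.
\end{definition}

\begin{example}\label{ex:thr}
Let $\cH_\mathbb{Q}$ be the class of thresholds $q\mapsto\mathbf{1}[q\geq\theta]$ on $\mathbb{Q}$, with $\theta\in\mathbb{Q}$. It has VC dimension $1$ and computable ERM, so it is CPAC learnable. It also splits freely. If all negative instances so far lie below all positive ones, let $\sigma$ return a rational with code above $s$ that lies above the former and below the latter. On other inputs let it return the instance with code $s+1$.
\end{example}

\begin{theorem}\label{thm:split}
If $\cH$ splits freely, then there is a decidable $\cU$, with $|\cU(x)|\leq2$ for all $x$, for which $\cH$ is not robustly CPAC learnable in the realizable case. This holds even for learners that may diverge on samples that are not realizable.
\end{theorem}
\begin{proof}
Go through the pairs $(e,m)$ with $m\geq1$ in a computable order. For each pair put $n=2m$, and start a play of $\sigma$ of length $3n$. In the first $2n$ rounds, use the labels $0,1,0,1,\dots$, and call the resulting instances $a_{1,0},a_{1,1},\dots,a_{n,0},a_{n,1}$ the \emph{anchors} of the pair. So $a_{i,y}$ has received label $y$. As the bound in each of these rounds, use the largest anchor produced so far for this or any earlier pair, or $0$ if there is none. The anchors of all pairs then form a computable increasing sequence. In particular, we can decide whether an instance is an anchor, and if so which one.

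Fix a pair $(e,m)$. For $w\in\{0,1\}^n$ and $I=(l_1,\dots,l_m)\in[n]^m$, let $S_{I,w}$ be the sample whose entries are the examples $(a_{l,w_l},w_l)$ for $l=l_1,\dots,l_m$. The following procedure, which may diverge, plays the remaining $n$ rounds. Suppose that it has fixed $(z_1,y_1),\dots,(z_{i-1},y_{i-1})$.
\begin{enumerate}
\item Let $s_i$ be the number of steps the procedure has taken so far. Call $\sigma$ on the current play with bound $s_i$, to obtain $z_i$.
\item For every $w\in\{0,1\}^n$ extending $(y_1,\dots,y_{i-1})$, compute the fraction $\beta_i(w)$ of the $I\in([n]\setminus\{i\})^m$ for which $\phi_e(S_{I,w},z_i)\neq w_i$.
\item Choose $y_i$ so as to maximize $\Phi_i$, the average of $\beta_1(w)+\dots+\beta_i(w)$ over all $w$ extending $(y_1,\dots,y_i)$.
\end{enumerate}
Put $\cU(a_{i,y})=\{a_{i,y},z_i\}$ for both values of $y$ if $z_i$ is ever defined. In all other cases put $\cU(x)=\{x\}$.

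To decide whether a given $z$ equals $z_i$, run the procedure for $z$ steps. If it has not yet reached the call of $\sigma$ in round $i$, the answer is no, because $z_i>s_i$ if $z_i$ is defined. Otherwise, finish that call, which halts, and compare. Hence $\cU$ is decidable.

Now suppose that $\phi_e(S,z)$ halts for all realizable $S$ and all $z$, and let $m\geq1$. We first check that the procedure for $(e,m)$ halts. If not, some computation $\phi_e(S_{I,w},z_i)$ diverges in some round $i$, and $z_{i+1},\dots,z_n$ are never defined. The entries of $S_{I,w}$ are then of two kinds. Those with $l<i$ are examples $(a_{l,y_l},y_l)$, whose only other perturbation is $z_l$. Those with $l>i$ have no other perturbation. The play up to round $i-1$ extends to a complete play, so some $h\in\cH$ agrees with it. This $h$ loses no entry of $S_{I,w}$. So $S_{I,w}$ is realizable, a contradiction.

For $I$ avoiding $i$, the sample $S_{I,w}$ does not depend on $w_i$. Flipping $w_i$ therefore turns $\beta_i(w)$ into $1-\beta_i(w)$. So the two candidate values of $\Phi_i$ in step (3) have mean $\Phi_{i-1}+1/2$, where $\Phi_0=0$. For $\bar y=(y_1,\dots,y_n)$ we conclude that $\sum_i\beta_i(\bar y)=\Phi_n\geq n/2$.

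Let $\cD$ be uniform on the examples $(a_{i,y_i},y_i)$ with $i\in[n]$. A member of $\cH$ that agrees with the complete play has risk $0$, so $\cD$ is realizable. A sample $S\sim\cD^m$ misses the $i$-th example with probability $(1-1/n)^m\geq1/2$. Conditional on that, the learner mislabels $z_i$ with probability $\beta_i(\bar y)$. Hence
\[
\mathbb{E}_{S\sim\cD^m}R_\cD(\phi_e(S,\cdot))\geq\frac1n\sum_{i=1}^n\frac{\beta_i(\bar y)}{2}\geq\frac14.
\]
Success with $\epsilon=\delta=1/10$ would make this expectation at most $1/5$. So $\phi_e$ fails at every sample size.
\end{proof}

For $\cH_\mathbb{Q}$ and the resulting $\cU$, there is a witness by Proposition \ref{prop:vc}, but no computable learner. The orientations in Theorem \ref{thm:main} can thus not be replaced by witnesses, and Theorem \ref{thm:mhs} fails for algorithms already at VC dimension $1$.

We end by identifying the dimension that takes over from the VC dimension. A complete binary tree with instances at its inner nodes is \emph{shattered} by $\cH$ if every branch, read as a sample with label $0$ for left and $1$ for right, agrees with some $h\in\cH$. The \emph{Littlestone dimension} of $\cH$ is the supremum of the depths of shattered trees \citep{Lit88}. We say that $\cH$ has \emph{computable ERM} if an algorithm returns, for each sample, a program for a member of $\cH$ with the fewest ordinary errors on it. Finally, let $\cH^+$ consist of the predictors $\langle x,t\rangle\mapsto h(x)$ with $h\in\cH$. This is $\cH$ with one irrelevant feature added.

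\begin{theorem}\label{thm:lit}
Let $\cH$ have computable ERM. Then $\cH^+$ is robustly CPAC learnable in the realizable case for every decidable perturbation type if and only if $\cH$ has finite Littlestone dimension.
\end{theorem}
\begin{proof}
Using ERM, we can decide whether a sample agrees with some member of $\cH$, and hence whether a finite tree is shattered.

Suppose that the Littlestone dimension is infinite. On input $(k,S,s)$ with $|S|<k$, let $\sigma$ find the first shattered tree of depth $k$, follow the labels of $S$ down to a node with instance $x$, and return the least $\langle x,t\rangle>s$. On other inputs let it return $s+1$. This shows that $\cH^+$ splits freely, so Theorem \ref{thm:split} applies.

Suppose that the dimension is $L<\infty$. \citet{KS24}, improving on \citet{AADDF23}, give an online algorithm that makes $O(256^L)$ mistakes on every sequence that agrees with a member of $\cH$. It accesses $\cH$ only through an oracle that returns a member agreeing with a given sample, which ERM provides. Apply it to first coordinates, and predict $0$ on histories that agree with no member of $\cH^+$. This gives a total computable online predictor $M$ for $\cH^+$ with some finite mistake bound $d\geq1$.

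Let $\cU$ be decidable, and take $W(S)=g_S$ from Lemma \ref{lem:freeze} for this $M$. If $V$ is realizable, then by (d) all corrections agree with a single member of $\cH^+$, and so by (c) we have $|\kappa(V)|\leq d$. For $i\notin\kappa(V)$, items (a) and (b) show that $W(V^{-i})=g_V$ does not lose $v_i$. So $W$ is a computable $d$-orientation, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Conclusion and discussion}\label{sec:concl}
We have characterized improper robust CPAC learnability by the effective one-inclusion dimension: in the realizable case for all decidable perturbation types, and in the agnostic case for those with decidable overlaps. For decidable types in general, the dimension characterizes agnostic learning to within a factor two, and this factor is optimal. Besides Question \ref{q:agn}, two matters remain. One is proper learning. The other concerns perturbation types that are only c.e. For these, Lemma \ref{lem:nec} still makes finiteness of the dimension necessary, but the procedure of Lemma \ref{lem:freeze} can no longer tell when a label is safe to fix.

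Our results also indicate what a learner has to know about its adversary. It need not be able to certify that a predictor is robust. If it can recognize perturbations and tell whether two instances share one, then every CPAC learnable class stays learnable. If it can only recognize perturbations, then it may have to label one perturbation before it can know whether another exists. Its position is then that of an online learner, although its data are i.i.d., and this is why the Littlestone dimension and the factor two of deterministic online prediction appear in a problem of PAC learning.

\end{document}
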